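\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\epsilon}
\newcommand{\PPAD}{\mathsf{PPAD}}
\newcommand{\FP}{\mathsf{FP}}

\title{The Limits of Higher-Order Methods for\\
Structured Non-Monotone Variational Inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine which exponents $q$ are tractable under the weak Minty (weak-MVI)
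condition $\ip{F(z)}{z-z^*}\ge-\frac\rho2\|F(z)\|_*^q$. Vyas and Bullins (2026)
showed that a method of order $s$ handles $q=1+1/s$ in $\ell_p$,
$2\le p\le s+1$, given a solver for a non-monotone subproblem. For smooth bounded
operators and small $\rho>0$, we prove that the threshold for polynomial time is
$q=3/2$ in every efficiently computable norm. At $q=3/2$ an $\eps$-stationary point
can be found in time polynomial in the dimension and $\log(1/\eps)$, while every
$q<3/2$ is $\PPAD$-hard. We also find the threshold for each oracle: in $\ell_p$,
$1<p<\infty$, a deterministic method of order $k$ can have a dimension-free query
bound if and only if $q\ge1+1/\max\{k,2\}$. First-order methods therefore reach
every tractable exponent. Each order from the third on reaches strictly further,
but only to $\PPAD$-hard classes.
\end{abstract}

\section{Introduction}

Equilibria of games, saddle points and minimizers can all be described as solutions
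of variational inequalities. Without constraints, the task is to find a zero of an
operator $F:\R^d\to\R^d$ or, approximately, a point $z$ with
\begin{equation}\label{eq:goal}
\|F(z)\|_*\le\eps .
\end{equation}
For monotone $F$ this is the territory of the extragradient method and its
descendants \cite{Kor,Nem}. For general $F$ the problem is $\PPAD$-hard and needs
exponentially many queries, as does constrained min-max optimization
\cite{HPV,DSZ,BCCH}.

Between these extremes lies the weak-MVI condition of Diakonikolas, Daskalakis and
Jordan \cite{DDJ}. It asks for a solution $z^*$ such that
\begin{equation}\label{eq:wmvi}
\ip{F(z)}{z-z^*}\ge-\frac\rho2\|F(z)\|_*^{q}\qquad\text{for all }z\in\R^d ,
\end{equation}
with $q=2$. Their guarantees for $\rho>0$ are Euclidean. Vyas and Bullins \cite{VB}
asked what higher-order smoothness and higher-order oracles add. Their method of
order $s$ works in $\ell_p$ for $2\le p\le s+1$ and allows $q=1+1/s$. A smaller
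exponent permits larger violations where $F$ is small, so each new derivative
appears to buy a larger class of non-monotone problems.

Two things are needed for this gain to be real. First, the method must be
implementable. Each of its steps solves a regularized Taylor equation, which is
itself a non-monotone problem. Even affine variational inequalities over an $\ell_p$
ball are $\PPAD$-complete when $p\ne2$ \cite{APY}, so there is reason for doubt
already at $s=2$. Second, the same class must be out of reach for methods of lower
order. We settle both questions.

\subsection{Our Contributions}

Let $\cF_s(q,\rho,R)$ be the class of operators that satisfy \eqref{eq:wmvi} with
$\|z^*\|\le R$ and whose derivatives of orders $0,\dots,s$ are bounded by one.
Section~\ref{sec:prelim} gives the precise definitions.

\begin{theorem}\label{thm:main}
There is an absolute constant $\rho_0>0$ such that the following hold for all
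$s\ge2$, $q\ge1$ and $0<\rho\le\rho_0$.
\begin{enumerate}
\item[(i)] In every efficient norm, problem \eqref{eq:goal} on $\cF_s(q,\rho,R)$ has
a deterministic polynomial-time method if $q\ge3/2$. If $q<3/2$ it has none, unless
$\PPAD=\FP$.
\item[(ii)] In $\ell_p$ with $1<p<\infty$, and for $1\le k\le s$, it has a
deterministic method of order $k$ with a query bound independent of $d$ if and only if
\[
q\ge1+\frac1{\max\{k,2\}} .
\]
\end{enumerate}
\end{theorem}

The theorem combines Proposition~\ref{prop:upper}, a variant of the guarantee in
\cite{VB}, with three new results.

\paragraph{Polynomial-time methods at $q=3/2$.}
We compute a constant-factor substitute for the non-monotone Newton step in any
efficient norm (Theorem~\ref{thm:alg}). This gives the $O(\eps^{-p/2})$ rate of
\cite{VB} with polynomial work per iteration for every $2\le p<\infty$, and a
running time polynomial in $\log(1/\eps)$ in every efficient norm. The range of
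$\rho$ depends on neither the norm nor the dimension. In $\ell_p$ the step can also
be computed from a dimension-free number of values of $F$.

\paragraph{Hardness below $3/2$.}
Every exponent $q<3/2$ is $\PPAD$-hard, however small $\rho>0$ is and however many
derivatives are bounded and available (Theorem~\ref{thm:hard}). This covers the
classes of \cite{VB} for all $s\ge3$.

\paragraph{An oracle hierarchy.}
For $k\ge2$ and $q<1+1/k$, deterministic methods of order $k$ need polynomially many
queries in $d$ at a fixed accuracy, and $\Omega(d)$ when $p\ge2$
(Theorem~\ref{thm:hier}). This bound is unconditional.

\subsection{Additional Related Works}

For Euclidean monotone problems the optimal order-$s$ complexity is now known to be
$\eps^{-2/(3s-1)}$ \cite{ZWZ,ZCP,JY}. Under the Minty condition ($\rho=0$), Lin and
Jordan \cite{LJ} obtain $O(\eps^{-2/s})$ iterations. They assume an efficient
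subproblem solver and point to the difficulty of the non-Euclidean subproblem.
Anagnostides, Farina, Sandholm and Zhang \cite{AFSZ} solve Minty problems in
polynomial time by passing extragradient cuts to the ellipsoid method, and we use
our cuts in the same way.

The closest complexity results are due to Anagnostides, Panageas and Yan \cite{APY}.
Besides the result quoted above, they show that over the Euclidean ball affine
problems are easy and quadratic ones are $\PPAD$-complete. Their instances carry no
Minty-type promise. We use their skew-symmetric gadget for the function
$1/(1+t^2)$. What we add is a way to impose \eqref{eq:wmvi} globally and a
dimension-free, vector-valued version of the gadget.

Our algorithm descends on the energy that Simons and Z\u{a}linescu \cite{SZ} used to
prove Rockafellar's surjectivity theorem. Its use of an orthogonal complement follows
the Brezis--Browder theorem on linear monotone relations \cite{BB}. The pattern
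``make progress or certify a violation'' comes from Carmon et al.\ \cite{CDHS17}. Our
query lower bound uses a resisting oracle \cite{NY,CDHS21} and a polynomial version
of the fixed-point-free maps of Benyamini and Sternfeld \cite{BS}; see also
\cite{HPV}.

\section{Preliminaries}\label{sec:prelim}

Points are measured in a norm $\|\cdot\|$ on $\R^d$, values of $F$ in the dual norm
$\|\cdot\|_*$, and derivatives in the induced multilinear norms. In $\ell_p$ we write
$p^*=p/(p-1)$ and $\kappa=\max\{p,2\}$. A point satisfying \eqref{eq:goal} is
\emph{$\eps$-stationary}.

\begin{definition}[Efficient norm]
A family of norms, one for each $d$, is \emph{efficient} if
$\|z\|_2/d\le\|z\|\le d\|z\|_2$ and $\|z\|$ can be computed to any given number of
bits in polynomial time. Examples are $\ell_\infty$ and $\ell_p$ for rational
$p\ge1$.
\end{definition}

\begin{assumption}[Weak-MVI with exponent $q$]\label{as:wmvi}
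There is $z^*$ with $F(z^*)=0$ and $\|z^*\|\le R$ for which \eqref{eq:wmvi} holds.
\end{assumption}

\begin{assumption}[Second-order smoothness]\label{as:smooth}
For all $z,u$ we have $\|F(z+u)-F(z)-\nabla F(z)u\|_*\le\frac{L_2}2\|u\|^2$.
\end{assumption}

\begin{definition}[The class $\cF_s$]
$\cF_s(q,\rho,R)$ consists of the $C^s$ operators, in any dimension, that satisfy
Assumption~\ref{as:wmvi} and $\|\nabla^jF(z)\|\le1$ for all $z$ and $0\le j\le s$.
\end{definition}

Since $\|F\|_*\le1$, this class grows as $q$ decreases. Bounded operators with a free
exponent $q$ are also considered in the appendix of \cite{VB}.

\begin{definition}[Methods]
A method of \emph{order $k$} knows $d$, $\eps$ and the parameters of the class. A
query at $z$ returns $F(z),\dots,\nabla^{k-1}F(z)$. In statements about running time,
$p$ is rational, the method is a Turing machine, queries are rational, and answers
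are rational approximations of a requested precision. \emph{Polynomial time} means
polynomial in $d$, $R$ and $1/\eps$.
\end{definition}

\begin{definition}[Cut]
A \emph{$\tau$-cut at $c$} is a vector $g$ with $\|g\|_*\le1$ and
$\ip g{c-z^*}\ge\tau$.
\end{definition}

\section{Polynomial-Time Methods for $q=3/2$}

This section needs no bound on $F$ itself, so it covers the second-order class of
\cite{VB}, for $\rho$ in the range stated below.

\begin{table}[ht]
\centering
\begin{tabular}{lcccc}
\toprule
& Norm & Order & Queries & Polynomial time\\
\midrule
\cite{VB} & $\ell_p$, $2\le p\le3$ & 2 & $O(\eps^{-p/2})$ & not established\\
Theorem~\ref{thm:alg}(a) & any efficient norm & 2
 & $\mathrm{poly}(d,\log\frac1\eps)$ & yes\\
Theorem~\ref{thm:alg}(b) & $\ell_p$, $1<p<\infty$ & 2 & $O(\eps^{-\kappa/2})$ & yes\\
Theorem~\ref{thm:alg}(c) & $\ell_p$, $1<p<\infty$ & 1 & $\eps^{-O_p(1)}$ & yes\\
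\bottomrule
\end{tabular}
\caption{Guarantees for weak-MVI problems with $q=3/2$.}
\end{table}

\begin{theorem}\label{thm:alg}
There is an absolute constant $\rho_0\in(0,1/32]$ with the following property. Let
$F$ satisfy Assumptions~\ref{as:wmvi} and~\ref{as:smooth} with $q=3/2$ and
$\rho\sqrt{L_2}\le\rho_0$. Then an $\eps$-stationary point can be found
deterministically in each of the following ways.
\begin{enumerate}
\item[(a)] In any efficient norm, by a second-order method whose running time is
polynomial in $d$ and in the encoding lengths of $R$, $L_2$, $\eps$ and the oracle's
answers.
\item[(b)] In $\ell_p$, $1<p<\infty$, with $O_p(1+(L_2R^2/\eps)^{\kappa/2})$
second-order queries and polynomial work per query.
\item[(c)] In $\ell_p$, $1<p<\infty$, if $F$ is also $L_1$-Lipschitz, by a
first-order method. Its number of queries is bounded by a polynomial in $R$,
$L_1/L_2$ and $L_2/\eps$ that depends only on $p$. Its running time is polynomial in
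these quantities and $d$.
\end{enumerate}
\end{theorem}

To describe the step, fix a centre $c$, put $f_0=F(c)$ and $A=\nabla F(c)$, and let
$K\ge\|A\|$. We work with pairs $y=(u,f)\in\R^d\times\R^d$. Let
$\Gamma=\{(u,Au):u\in\R^d\}$, so that $(0,f_0)+\Gamma$ is the graph of the linear
model of $F$. For $\lambda>0$ define
\begin{gather*}
Q(y)=\ip fu,\qquad B(y,y')=\ip f{u'}+\ip{f'}u,\\
|y|_\lambda^2=\lambda\|u\|^2+\lambda^{-1}\|f\|_*^2,\qquad
E_\lambda(y)=\tfrac12|y|_\lambda^2+Q(y)\ge0 .
\end{gather*}
A zero of $E_\lambda$ on the graph is an exact regularized Newton step. We will not
look for one. It is enough to find a pair on which $Q$ is at most a fixed negative
multiple of $|y|_\lambda^2$, and the scale $\lambda$ is allowed to change.

Set $\theta=2^{-15}$ and $\eta=2^{-11}$. A \emph{$\lambda$-witness} is a nonzero
$x\in\Gamma$ with $Q(x)\le-\theta|x|_\lambda^2$. In Algorithm~\ref{alg:reduce}, $J$
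and $J_*$ are the gradients of $\frac12\|\cdot\|_p^2$ and
$\frac12\|\cdot\|_{p^*}^2$, and an abort ends all pending calls of \textsc{Reduce}.
Algorithm~\ref{alg:step} has a parameter $M$ and uses the norm
\[
\|y\|_{(r)}=\frac{|y|_{Mr}}{\sqrt{Mr^3}}
=\Big(\frac{\|u\|^2}{r^2}+\frac{\|f\|_*^2}{M^2r^4}\Big)^{1/2}.
\]

\begin{algorithm}[ht]
\caption{\textsc{Reduce}$(\lambda,y_0)$, gradient variant}\label{alg:reduce}
\DontPrintSemicolon
$y\gets y_0$\;
\While{$Q(y)+\frac14|y|_\lambda^2>\eta|y_0|_\lambda^2$}{
 $w\gets y+(\lambda^{-1}J_*(f),\,\lambda J(u))$, where $y=(u,f)$\;
 \lIf{$\lambda\ge K$}{$x\gets-(v,Av)$, where $v$ is the first component of $w$}
 \lElse{$x\gets\textsc{Reduce}(4\lambda,w)-w$}
 \emph{Direction test:} if $B(w,x)>-\frac18|y|_\lambda^2$, abort with witness $x$\;
 $y\gets y+\alpha x$, where $\alpha>0$ depends only on $p$\;
 \emph{Size test:} if $|y|_\lambda>4|y_0|_\lambda$, abort with witness $y-y_0$\;
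}
\Return $y$\;
\end{algorithm}

\begin{algorithm}[ht]
\caption{\textsc{Step}$(f_0,A,M,r_0)$}\label{alg:step}
\DontPrintSemicolon
$y\gets(0,f_0)$; $r\gets$ the least $4^jr_0$, $j\ge0$, with $\|y\|_{(r)}\le1$\;
\While{$r>r_0$}{
 \If{$\|y\|_{(r)}>1/16$}{
  run $\textsc{Reduce}(Mr,y)$\;
  if it aborts with an $Mr'$-witness $x$, rescale so that $\|x\|_{(r')}=2/\theta$
  and \Return $(y+x,r')$\;
  otherwise replace $y$ by its output, and if $\|y\|_{(r)}>1/16$, \Return $(y,r)$\;
 }
 $r\gets r/4$\;
}
\Return $(y,r_0)$\;
\end{algorithm}

\begin{proof}[Proof sketch of Theorem~\ref{thm:alg}]
The vector $w$ is the gradient of $E_\lambda$ with respect to $B$, and $Q(w)$ is
positive while the loop runs. The recursive call finds $x\in\Gamma$ with $Q(w+x)$
nearly nonpositive. As $Q(w+x)=Q(w)+B(w,x)+Q(x)$, either $x$ is a descent direction
or it is a witness. The form $Q$ does not depend on $\lambda$, which is why a solver
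for the scale $4\lambda$ helps at the scale $\lambda$. When $A$ is known, convex
programming finds the descent directions, and one recursive call per scale suffices.
Every outcome of \textsc{Step} gives a stationary point or a cut of depth
$\Omega(\sqrt{\eps/L_2})$. The full proof is in Appendix~\ref{app:alg}.
\end{proof}

\section{Hardness for $q<3/2$}

\begin{theorem}\label{thm:hard}
Fix an efficient norm, $s\ge2$, $1\le q<3/2$ and $\rho>0$. If a deterministic
polynomial-time method of order $s$ finds $\eps$-stationary points on
$\cF_s(q,\rho,R)$, then $\PPAD=\FP$. A randomized such method with success
probability $2/3$ would solve $\PPAD$ in randomized polynomial time.
\end{theorem}

Both of our lower bounds start from polynomial equations of the following kind.

\begin{definition}[Confined system]
A \emph{confined system} of degree $k$ and size $\Lambda\ge1$ on a Euclidean space is
a map $P(\xi)=\xi+\Omega(\xi)-b$. Here $\Omega$ is a polynomial map of degree at most
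$k$ with $\Omega(0)=0$ and $\ip{\Omega(\xi)}\xi\ge0$ for all $\xi$, and $\|b\|_2$ and
all $\|\nabla^j\Omega(0)\|$ are at most $\Lambda$.
\end{definition}

\begin{proof}[Proof sketch of Theorem~\ref{thm:hard}]
The map $r^kP(x/r)$ has bounded derivatives on the unit ball, and it can point
inward only on a ball of radius $O(r)$. Away from the approximate zeros of $P$ its
norm is $\Omega(r^k)$, so \eqref{eq:wmvi} holds there once $r\ll\rho r^{k(q-1)}$.
Small $r$ achieves this when $q<1+1/k$. Near the approximate zeros we repair
\eqref{eq:wmvi} with a second block of coordinates that points away from a hidden
$z^*$. A method does not see the repair before it has solved $P$, which is
$\PPAD$-hard for $k=2$. The full proof is in Appendix~\ref{app:hard}.
\end{proof}

\section{The Oracle Hierarchy in $\ell_p$-Geometry}

We now count queries only. The upper bound uses the half-step of \cite{VB}, who
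obtained this rate for $2\le p\le k+1$. A dual step of fixed length removes the
restriction on $p$. The short proof is in Appendix~\ref{app:upper}.

\begin{proposition}\label{prop:upper}
Let $1<p<\infty$, $1\le k\le s$, $q\ge1+1/k$ and $\rho\le1/32$. On
$\cF_s(q,\rho,R)$, an $\eps$-stationary point can be found with
$O_p(1+R^\kappa\eps^{-\kappa/k})$ queries of order $k$. For $k\ge2$, $O(d)$ times as
many queries of order $k-1$ also suffice. If $\PPAD=\FP$, the method runs in
polynomial time.
\end{proposition}

For $q=1+1/s$, $s\ge3$ and $0<\rho\le1/32$, a polynomial-time method thus exists if
and only if $\PPAD=\FP$. In particular, the half-step equation of order $s\ge3$
cannot be solved efficiently unless $\PPAD=\FP$, even when $F$ is promised to be
weak-MVI.

\begin{theorem}\label{thm:hier}
Fix $1<p<\infty$, $2\le k\le s$, $1\le q<1+1/k$ and $\rho>0$. There are constants
$\eps,R>0$ such that every deterministic method of order $k$ needs
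$\Omega(d^{\min\{1,2/p^*\}})$ queries to find an $\eps$-stationary point of the
$d$-dimensional operators in $\cF_s(q,\rho,R)$.
\end{theorem}

By Proposition~\ref{prop:upper} this is tight for $p\ge2$, $q\ge1+1/(k+1)$ and
$s>k$, when $\rho\le1/32$. Losing one derivative then raises the complexity from
$O(1)$ to $\Theta(d)$.

\begin{proof}[Proof sketch of Theorem~\ref{thm:hier}]
We build a confined system of degree $k$ and constant size whose approximate zeros
all lie at the far end of a path through hidden orthonormal vectors
$a_1,\dots,a_N$. These vectors enter only through terms such as
$\ip{a_i}v^ka_{i+1}$. The derivatives of order below $k$ of such a term vanish when
$\ip{a_i}v=0$, so a query reveals only two new vectors. The full proof is in
Appendix~\ref{app:hier}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For $q\ge3/2$, Theorem~\ref{thm:alg} applies to $\cF_s(q,\rho,R)$ with $L_1=L_2=1$.
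Part (i) follows from Theorems~\ref{thm:alg}(a) and~\ref{thm:hard}. For $k\ge2$, part
(ii) follows from Proposition~\ref{prop:upper} and Theorem~\ref{thm:hier}. For $k=1$
it follows from Theorem~\ref{thm:alg}(c) and from Theorem~\ref{thm:hier} for order
two.
\end{proof}

\section{Conclusion}

A Lipschitz Jacobian makes the weak-MVI exponent $3/2$ tractable in every efficient
norm, and in $\ell_p$ a first-order oracle suffices for a dimension-free bound.
Derivatives beyond the Jacobian lower the exponent that few queries can handle, but
not the one that polynomial time can handle, unless $\PPAD=\FP$.

Our constant $\rho_0$ is very small, and we have not optimized it or the degree in
Theorem~\ref{thm:alg}(c). We do not know whether Theorem~\ref{thm:hier} holds for
randomized methods. Our hard operators are not of saddle-point form, so the
thresholds for min-max problems may be lower.

\appendix

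\section{Proofs for the Upper Bounds}\label{app:alg}

\subsection{Supporting lemmas}

The first lemma is the standard analysis of the $p$-norm perceptron and of the
ellipsoid method.

\begin{lemma}\label{lem:cuts}
Suppose a routine, given any $c$, returns either an $\eps$-stationary point or a
$\tau$-cut at $c$. Then an $\eps$-stationary point can be found
\begin{enumerate}
\item[(a)] in an efficient norm, with $\mathrm{poly}(d,\log(2+R/\tau))$ calls;
\item[(b)] in $\ell_p$, $1<p<\infty$, with $O_p(1+(R/\tau)^\kappa)$ calls, all at
points of norm at most $2R$.
\end{enumerate}
The work between calls is polynomial.
\end{lemma}

\begin{proof}
(a) Every $\tau$-cut at $c$ strictly separates $c$ from the ball of radius $\tau/2$
around $z^*$. This ball contains a Euclidean ball of radius $\tau/(2d)$ and lies
within Euclidean distance $d(R+\tau)$ of the origin. If only cuts were returned, the
ellipsoid method \cite[Chapter~3]{GLS} would, within the stated number of calls,
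enclose it in an ellipsoid of smaller volume.

(b) Let $\kappa^*=\min\{p^*,2\}$ and $h(S)=\|S\|_*^{\kappa^*}/\kappa^*$. Uniform
smoothness of $\ell_{p^*}$ \cite{BCL} gives
$h(S+g)\le h(S)+\ip g{\nabla h(S)}+C_p\|g\|_*^{\kappa^*}$. Start from $S=0$, call the
routine at $c=-\nabla h(S)$, and replace $S$ by $S+\sigma g$, where $g$ is the cut
and $\sigma=(\tau/(2C_p))^{\kappa-1}$. The quantity $h(S)+\ip S{z^*}$ starts at zero
and is at least $-R^\kappa/\kappa$ by Young's inequality. Each cut lowers it by at
least $\sigma\tau-C_p\sigma^{\kappa^*}=\sigma\tau/2$, which bounds the number of
cuts. As it stays nonpositive, $\|c\|=\|S\|_*^{\kappa^*-1}\le\kappa^*R\le2R$.

Rounding $c$ to accuracy $\tau/8$ and $g$ to accuracy $\tau/(8(\|c\|+R))$ leaves a
$\tau/2$-cut after rescaling, so finite precision suffices in both parts.
\end{proof}

We next analyze \textsc{Reduce}. The following facts are immediate from the
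definitions:
\begin{gather*}
Q(y+x)=Q(y)+B(y,x)+Q(x),\qquad |Q(y)|\le\tfrac12|y|_\lambda^2,\\
|y|_\lambda=\max_{|x|_\lambda\le1}B(y,x),\qquad
\tfrac12|y|_\lambda\le|y|_{4\lambda}\le2|y|_\lambda .
\end{gather*}

The \emph{convex variant} of \textsc{Reduce} works in any norm and uses the whole
matrix $A$. It has the same loop condition and a different body. Write
$|\cdot|=|\cdot|_\lambda$, let $\delta=2^{-32}|y_0|^2$, and let $\Gamma^\perp$ be the
$B$-orthogonal complement of $\Gamma$. Fenchel duality gives
\begin{equation}\label{eq:dual}
\min_{x\in\Gamma}\Big\{\tfrac12|y+x|^2+B(y,x)+\tfrac12|x|^2\Big\}
=\max_{y+a+b\in\Gamma^\perp}\Big\{B(a,y)-\tfrac12|a|^2-\tfrac12|b|^2\Big\}.
\end{equation}
Solve the left side to accuracy $\delta$. If the value found is at most
$\frac12|y|^2-\delta$, replace $y$ by $y+x$ and apply the size test. Otherwise solve
the right side to accuracy $\delta$ and put $w=y+a$. Then compute $x$ from $w$ as in
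Algorithm~\ref{alg:reduce} and apply the direction test. We will see that this always
ends in an abort.

\begin{lemma}\label{lem:reduce}
Let $y_0\ne0$. Each variant of $\textsc{Reduce}(\lambda,y_0)$ either aborts with a
$4^j\lambda$-witness for some $j\ge0$, or returns $y\in y_0+\Gamma$ with
\begin{equation}\label{eq:reduce}
|y|_\lambda\le4|y_0|_\lambda,\qquad
Q(y)+\tfrac14|y|_\lambda^2\le\eta|y_0|_\lambda^2 .
\end{equation}
Let $D=1+\max\{0,\lceil\log_4(K/\lambda)\rceil\}$. In $\ell_p$, $1<p<\infty$, the
gradient variant uses at most $N_p^D$ products with $A$, where $N_p$ depends only on
$p$. In any norm, the convex variant solves $O(D)$ convex programs.
\end{lemma}

\begin{proof}
We use induction on $D$ and normalize $|y_0|=1$. Write $E=E_\lambda$. We show below
that each step lowers $E$, so $0\le E(y)\le E(y_0)\le1$. A returned $y$ satisfies
\eqref{eq:reduce} by the loop condition and the size test. On entering the loop body,
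\begin{equation}\label{eq:inloop}
E(y)>\tfrac14|y|^2+\eta,\qquad |y|^2>\eta .
\end{equation}

\emph{The size test.} If $t=|y|>4$, then
\[
Q(y-y_0)=Q(y)-B(y,y_0)+Q(y_0)\le1-\frac{t^2}2+t+\frac12
=-\frac{(t-3)(t+1)}2\le-\frac{(t+1)^2}{10}.
\]
Since $|y-y_0|\le t+1$, the vector $y-y_0$ is a $\lambda$-witness.

\emph{The direction test.} Suppose that
\begin{equation}\label{eq:w}
|w|\le3|y|,\qquad Q(w)\ge\tfrac14|y|^2 ,
\end{equation}
and that the recursive call, if there is one, does not abort. We claim that
\begin{equation}\label{eq:x}
x\in\Gamma,\qquad |x|\le51|y|,\qquad Q(w+x)\le36\eta|y|^2 .
\end{equation}
If $\lambda\ge K$, then $|x|^2\le2\lambda\|v\|^2\le2|w|^2$, and $Q(w+x)=0$ because
the first component of $w+x$ vanishes. Otherwise $|w|_{4\lambda}\le6|y|$. The
induction hypothesis then gives $Q(w+x)\le36\eta|y|^2$ and
$|w+x|\le2|w+x|_{4\lambda}\le48|y|$. This proves \eqref{eq:x}. If now
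$B(w,x)>-|y|^2/8$, then
\[
Q(x)=Q(w+x)-Q(w)-B(w,x)\le\big(36\eta-\tfrac18\big)|y|^2
\le-\tfrac1{10}|y|^2\le-\theta|x|^2 .
\]
So $x$ is a $\lambda$-witness, and $|x|^2\ge|y|^2/5$.

\emph{The gradient variant.} The vector $a=w-y$ satisfies $|a|=|y|$ and
$B(a,y)=|y|^2$. Hence $|w|\le2|y|$ and $Q(w)=Q(y)+|y|^2+Q(a)\ge E(y)$, which gives
\eqref{eq:w}. The derivative of $E$ at $y$ is $B(w,\cdot)$. The spaces $\ell_p$ and
$\ell_{p^*}$ are uniformly smooth, and the substitution
$(u,f)\mapsto(\sqrt\lambda u,f/\sqrt\lambda)$ removes $\lambda$. So there is
$\alpha>0$, depending only on $p$, with
\[
E(y+\alpha x)\le E(y)+\alpha B(w,x)+\tfrac{\alpha}{16}|y|^2
\qquad\text{whenever }|x|\le51|y| .
\]
A step that passes the direction test therefore lowers $E$ by at least
$\alpha\eta/16$. The loop body runs at most $N_p=1+16/(\alpha\eta)$ times, which
gives the bound $N_p^D$.

\emph{The convex variant.} The objective on the left of \eqref{eq:dual}, minus
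$\frac12|y|^2$, is at least $E(y+x)-E(y)$. Each step thus lowers $E$ by at least
$\delta$, and there are at most $1/\delta$ steps. If no step is taken, the pair
$(a,b)$ has dual value at least $\frac12|y|^2-3\delta$. Since $B(a,y)\le|a||y|$, we
get $|b|^2+(|a|-|y|)^2\le6\delta$. Also
\[
Q(w)\ge Q(y)+B(a,y)-\tfrac12|a|^2\ge E(y)-3\delta .
\]
With \eqref{eq:inloop} these bounds give \eqref{eq:w}. Either the recursive call
aborts, or \eqref{eq:x} holds. In the latter case $w+b\in\Gamma^\perp$ implies
\[
B(w,x)=-B(b,x)\ge-51\sqrt{6\delta}\,|y|>-\tfrac18|y|^2 ,
\]
so the direction test aborts. Each level therefore makes at most one recursive call.
\end{proof}

\begin{lemma}\label{lem:step}
Let $C_0=2^{17}$. For any $M,r_0>0$, \textsc{Step} returns
$(u,f)\in(0,f_0)+\Gamma$ and $r\ge r_0$ such that
\[
\|u\|\le C_0r,\qquad \|f\|_*\le C_0Mr^2,\qquad\text{and}\qquad
r=r_0\ \text{ or }\ -\ip fu\ge Mr^3/C_0 .
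\]
It calls \textsc{Reduce} $O(\log(2+\|f_0\|_*/(Mr_0^2)))$ times.
\end{lemma}

\begin{proof}
The loop maintains $\|y\|_{(r)}\le1$, because $\|y\|_{(r/4)}\le16\|y\|_{(r)}$. This
settles the final return. If \textsc{Reduce} returns $y$ with $\|y\|_{(r)}>1/16$,
then \eqref{eq:reduce} gives $\|y\|_{(r)}\le4$ and
$Q(y)\le(\eta-2^{-10})Mr^3=-2^{-11}Mr^3$. If it aborts, then $r'\ge r$, so
$\|y\|_{(r')}\le1$. Hence $\|y+x\|_{(r')}\le1+2/\theta\le C_0$ and
\[
\frac{Q(y+x)}{Mr'^3}\le\frac12+\frac2\theta-\frac4\theta\le-1 .\qedhere
\]
\end{proof}

\paragraph{Finite precision.}
After normalizing $|y_0|=1$, every test above compares quantities bounded by absolute
constants, and the inequalities leave absolute slack. It is therefore enough to
compute norms, and the vector $w$, to a small constant accuracy. From one level of
the recursion to the next, the sizes of $y$, of $w$ and of any witness change by at
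most a constant factor in either direction. So polynomially many bits suffice.
Membership in $\Gamma$ is kept exactly by rounding only first components. In an
efficient norm, the dual norm and both sides of \eqref{eq:dual} can be approximated
in polynomial time by the ellipsoid method \cite[Chapter~4]{GLS}. With the convex
variant, \textsc{Step} thus runs in time polynomial in its input length.

\subsection{Proof of Theorem~\ref{thm:alg}}

Dividing $F$ by $L_2$ replaces $\rho$ by $\rho\sqrt{L_2}$ and $\eps$ by $\eps/L_2$,
so assume $L_2=1$. Set
\[
M=3C_0^4,\qquad C_1=2C_0M,\qquad \rho_0=2C_1^{-3/2},
\]
and choose a rational $r_0$ with $\eps/(4C_1)\le r_0^2\le\eps/C_1$. Given $c$, run
\textsc{Step} and put $z=c+u$. We allow a numerical error
\begin{equation}\label{eq:num}
\|f-F(c)-\nabla F(c)u\|_*\le r^2 ,
\end{equation}
which covers rounded oracle answers. Assumption~\ref{as:smooth} then gives
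$\|F(z)-f\|_*\le C_0^2r^2$, and so $\|F(z)\|_*\le C_1r^2$. If $r=r_0$, the point $z$
is $\eps$-stationary. Otherwise
\[
\ip{F(z)}{c-z}\ge3C_0^3r^3-C_0^3r^3\ge2r^3,\qquad
\ip{F(z)}{z-z^*}\ge-\tfrac{\rho_0}2C_1^{3/2}r^3=-r^3 .
\]
Adding the two shows that $F(z)/(C_1r^2)$ is a $\tau$-cut at $c$ with
$\tau=r_0/C_1=\Omega(\sqrt\eps)$. With the convex variant this takes two queries and
polynomial time. Lemma~\ref{lem:cuts} gives (a) and (b).

For (c), use the gradient variant with $K=2L_1$. Replace each product $Av$ by a
rounded difference quotient $(F(c+tv)-F(c))/t$. The exact quotient has norm at most
$L_1\|v\|$ and is within $t\|v\|^2/2$ of $Av$. The analysis of the gradient variant
used only that $\Gamma$ is a subspace containing the computed pairs, and that their
second components have norm at most $K\|v\|$. It therefore holds with $\Gamma$ equal
to the span of these pairs.

The output of \textsc{Step} is then $(0,f_0)$ plus a linear combination of the
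computed pairs. The number and sizes of its terms have bounds that are known in
advance and have polynomial bit length, by the paragraph on finite precision. A small
enough $t$ thus ensures \eqref{eq:num}. Finally, $\|f_0\|_*=O(L_1R)$ by
Lemma~\ref{lem:cuts}(b), and $N_p^D\le(2+L_1/r_0)^{O_p(1)}$. Multiplying the counts
in Lemmas~\ref{lem:cuts}(b), \ref{lem:reduce} and~\ref{lem:step} proves (c). \qed

\subsection{Proof of Proposition~\ref{prop:upper}}\label{app:upper}

We may assume $\eps\le1$ and $q=1+1/k$. Given $c$, let $T(u)$ be the Taylor
polynomial of $F(c+u)$ of degree $k-1$, and put $\Psi(u)=T(u)+2\|u\|^{k-1}J(u)$.
Choose $u$ in the cube $[-3,3]^d$ with
\begin{equation}\label{eq:cube}
\ip{\Psi(u)}{u-u'}\le\eps/8\qquad\text{for all }u'\in[-3,3]^d .
\end{equation}
Brouwer's theorem gives such a point, even with right side $0$. If $\|u\|\ge2$, then
$\|T(u)\|_*\le3\|u\|^{k-1}$ and $\ip{\Psi(u)}u\ge\|u\|^k(2\|u\|-3)\ge2$, which
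contradicts \eqref{eq:cube} at $u'=0$. So $u+[-1,1]^d$ lies in the cube, and
$\|\Psi(u)\|_*\le\|\Psi(u)\|_1\le\eps/8$. For $z=c+u$ it follows that
\[
\big\|F(z)+2\|u\|^{k-1}J(u)\big\|_*\le\|u\|^k+\eps/8 .
\]
If $\|u\|^k\le7\eps/24$, then $z$ is $\eps$-stationary. If $\|u\|^k\ge\eps/4$, then
$\|F(z)\|_*\le4\|u\|^k$ and
\[
\ip{F(z)}{c-z}\ge\tfrac12\|u\|^{k+1},\qquad
\ip{F(z)}{z-z^*}\ge-8\rho\|u\|^{k+1}\ge-\tfrac14\|u\|^{k+1}.
\]
In that case $F(z)/(4\|u\|^k)$ is a cut of depth $(\eps/4)^{1/k}/16$, and
Lemma~\ref{lem:cuts}(b) gives the query bound.

With $d+1$ queries of order $k-1$, finite differences approximate $T$ on the cube to
any accuracy. An exact solution for the approximated map then satisfies
\eqref{eq:cube}. Lastly, \eqref{eq:cube} holds at a sufficiently accurate approximate
fixed point of $u\mapsto\mathrm{proj}_{[-3,3]^d}(u-\Psi(u))$. This map is
polynomially computable and polynomially continuous, so finding such a point is in
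$\PPAD$ \cite{EY}. \qed

\section{Proofs for Hardness}\label{app:hard}

In this appendix and the next, unmarked norms are Euclidean except in
Lemma~\ref{lem:transfer}.

\subsection{From confined systems to weak-MVI operators}

Fix a $C^s$ piecewise polynomial $\beta:\R\to[0,1]$, with rational coefficients, that
equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$. Define
\[
\mathrm{sat}(x)=\beta(\|x\|^2)\,x+\big(1-\beta(\|x\|^2)\big)\,x/\|x\| .
\]
Then $\ip{\mathrm{sat}(x)}x\ge\|x\|\min\{\|x\|,1\}$. The maps $\mathrm{sat}$ and
$x\mapsto\beta(\|x\|^2)$ have derivatives of orders $0,\dots,s$ bounded independently
of the dimension. For a confined system $P$ on $\R^n$ and $\varphi\in[0,1]$, put
\[
G_\varphi(x)=\mu\big[\mathrm{sat}(x)+\beta(\|x\|^2)\,r\,\Omega(x/r)
-\varphi\,r\,b\big].
\]

\begin{lemma}\label{lem:embed}
Fix $s,k\ge2$, $1\le q<1+1/k$ and a rational $\delta\in(0,1]$. Given $\Lambda\ge1$
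and $\rho\in(0,1]$, one can choose positive rationals $r,\mu,\eps,R$, with
$1/r,1/\mu,1/\eps,R\le\mathrm{poly}(\Lambda/\rho)$, such that the following holds.
For every confined system $P$ of degree $k$ and size $\Lambda$ on $\R^n$ and every
unit vector $e\in\R^m$, there is a Euclidean $F\in\cF_s(q,\rho,R)$ on
$\R^n\times\R^m$ with this property. At each point $(x,y)$ with
\begin{equation}\label{eq:plain}
\|P(x/r)\|>\delta\quad\text{and}\quad\ip ye\le\|y\|/2 ,
\end{equation}
we have $\|F(x,y)\|>\eps$, and $F$ equals $(G_1,0)$ in a neighborhood of $(x,y)$.
\end{lemma}

\begin{proof}
We may take $\Lambda$ to be an integer. Let $c>0$ be a small rational depending on
$s$ and $k$. For $r\le1/(4\Lambda)$, to be fixed below, set
\[
\mu=cr^{k-1}/\Lambda,\qquad \eps=\delta\mu r/2,\qquad \nu=c\eps^s,\qquad R=16/\nu .
\]
Let $y^*=Re$ and $\varphi(y)=1-\beta(16\|y-y^*\|^2/R^2)$. Define $F=(G,W)$ by
\[
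G=G_{\varphi(y)}(x),\qquad
W=\nu\,\beta\big(\|G\|^2/\eps^2\big)\,\mathrm{sat}\big((y-y^*)/R\big).
\]
Then $F$ vanishes at $z^*=(0,y^*)$.

\emph{Smoothness.} If $\Omega_j$ is the homogeneous part of $\Omega$ of degree $j$,
then $\mu r\Omega(x/r)=(c/\Lambda)\sum_{j=1}^kr^{k-j}\Omega_j(x)$. Hence the
derivatives of $G$ of orders $0,\dots,s$ are $O(c)$. By the chain rule, those of
$\beta(\|G\|^2/\eps^2)$ are $O(\eps^{-s})$, and so those of $W$ are $O(c)$. For small
$c$, those of $F$ are at most one.

\emph{The weak-MVI condition.} We always have $\ip W{y-y^*}\ge0$ and
\begin{equation}\label{eq:outward}
\ip Gx\ge\mu\|x\|\big(\min\{\|x\|,1\}-\varphi(y)r\Lambda\big).
\end{equation}
Only the case $\ip Gx<0$ needs attention. There $\|x\|\le r\Lambda$ and
$\varphi(y)>0$, so $\|y-y^*\|>R/4$. If $\|G\|\le\eps$, then
$\ip W{y-y^*}\ge\nu R/16=1\ge-\ip Gx$. If $\|G\|>\eps$, then
\[
\ip Gx\ge-r\Lambda\|G\|\ge-r\Lambda\eps^{1-q}\|F\|^q
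=-\Big(\frac2{c\delta}\Big)^{q-1}\Lambda^q\,r^{1-k(q-1)}\|F\|^q .
\]
As $1-k(q-1)>0$, some $r=1/\mathrm{poly}(\Lambda/\rho)$ makes the coefficient at most
$\rho/2$.

\emph{Points satisfying \eqref{eq:plain}.} Here
$\|y-y^*\|^2\ge\|y\|^2-R\|y\|+R^2\ge3R^2/4$, so $\varphi=1$ nearby. If $\|x\|\le1$,
then $\|G_1(x)\|=\mu r\|P(x/r)\|>2\eps$. If $\|x\|>1$, then \eqref{eq:outward} gives
$\|G_1(x)\|\ge3\mu/4>2\eps$. In both cases $W=0$ nearby.
\end{proof}

\begin{lemma}[Change of norm]\label{lem:transfer}
Let $\|\cdot\|$ be a norm on $\R^d$, and let $U:\R^n\to\R^d$ be linear with
$\|f\|_2\le\|Uf\|_*\le C\|f\|_2$. Let $1\le q\le2$, and let
$F\in\cF_s(q,\rho C^{-s-1},R)$ be Euclidean on $\R^n$. Then
$\widetilde F(z)=C^{-s-1}UF(U^\top z)$ belongs to $\cF_s(q,\rho,R)$ for $\|\cdot\|$.
If $z$ is $\eps C^{-s-1}$-stationary for $\widetilde F$, then $U^\top z$ is
$\eps$-stationary for $F$. A query to $\widetilde F$ takes one query of the same
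order to $F$.
\end{lemma}

\begin{proof}
By duality $\|U^\top z\|_2\le C\|z\|$, which gives the derivative bounds. By
Hahn--Banach there is $\tilde z$ with $U^\top\tilde z=z^*$ and $\|\tilde z\|\le R$.
We have $\ip{\widetilde F(z)}{z-\tilde z}=C^{-s-1}\ip{F(U^\top z)}{U^\top z-z^*}$ and
$\|F(U^\top z)\|_2\le C^{s+1}\|\widetilde F(z)\|_*$. These two facts and the chain
rule give the remaining claims.
\end{proof}

\subsection{Rotors}

The next gadget is a vector-valued form of the selector variables of \cite{APY}. Let
$\omega$ be an affine function of the unknown $\xi$ with values in a Euclidean space
$X$. A \emph{rotor with input $\omega$} is a block $(t,\zeta)\in\R\times X$ of $\xi$
whose components of $P$ are
\[
t+\ip\omega\zeta-1,\qquad \zeta-t\omega .
\]
Its contribution to $\Omega$ is a skew-symmetric matrix applied to $(t,\zeta)$, so it
contributes zero to $\ip{\Omega(\xi)}\xi$. The identity plus a skew-symmetric matrix
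has an inverse of norm at most one. Therefore $\|P(\xi)\|\le\delta$ implies
\begin{equation}\label{eq:rotor}
\Big\|(t,\zeta)-\frac{(1,\omega)}{1+\|\omega\|^2}\Big\|\le\delta .
\end{equation}

\begin{lemma}\label{lem:poisson}
Finite sums $\sum_ic_i/(1+\ell_i^2)$, with affine $\ell_i$ and rational coefficients,
approximate uniformly (a) on all of $\R$, every continuous function of compact
support, and (b) every continuous function on a compact subset of $\R^m$.
\end{lemma}

\begin{proof}
For (a), convolve with a narrow Poisson kernel, replace the integral by a Riemann
sum, and round the coefficients. For (b), Stone--Weierstrass reduces the claim to
exponentials of linear forms, to which (a) applies.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:hard}}

An instance of \textsc{Pure-Circuit} is a set of nodes, each the output of exactly
one gate. A solution assigns values in $\{0,1,\bot\}$ to the nodes under the
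following rules. A NOR gate outputs $1$ if both inputs are $0$, and outputs $0$ if
some input is $1$. A PURIFY gate has one input and two outputs. At least one of its
outputs lies in $\{0,1\}$, and both equal the input when the input lies in $\{0,1\}$.
Finding a solution is $\PPAD$-complete \cite[Theorem~2.1]{DFHM}.

\emph{A quadratic system.} Fix a continuous $\Theta:\R\to[0,1]$ that vanishes outside
$(0,5)$ and equals $1$ on $[1,4]$. By Lemma~\ref{lem:poisson}(a), fix a sum
$\sum_ic_i/(1+\ell_i^2)$ within $0.05$ of $\Theta$. For each node $a$ and each $i$,
introduce a rotor $(t_{a,i},\zeta_{a,i})$ with scalar input $\ell_i(I_a)$, and write
$X_a=\sum_ic_it_{a,i}$. The affine functions $I_a$ are as follows.
\begin{itemize}
\item For the output $a$ of a NOR gate with inputs $a',a''$, let
$I_a=2-3(X_{a'}+X_{a''})$.
\item For the two outputs of a PURIFY gate with input $a'$, let $I_a$ be
$4X_{a'}-1$ and $4X_{a'}-2$ respectively.
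\end{itemize}
This is a confined system of degree two. Its dimension $n$ is proportional to the
number of nodes, and its size is $\mathrm{poly}(n)$.

Let $\delta=0.05/\sum_i|c_i|$. If $\|P(\xi)\|\le\delta$, then
$|X_a-\Theta(I_a)|\le0.1$ by \eqref{eq:rotor}. In particular $X_a\in[-0.1,1.1]$ and
$I_a\le4$ for all $a$. Assign $0$ to $a$ if $X_a\le0.1$, assign $1$ if $X_a\ge0.9$,
and assign $\bot$ otherwise. Then $I_a\le0$ forces the value $0$, and $I_a\ge1$
forces the value $1$. At a NOR gate, two zero inputs give $I_a\ge1.4$, and an input
equal to one gives $I_a\le-0.4$. At a PURIFY gate, an input in $\{0,1\}$ is copied.
Moreover its first output is $1$ if $X_{a'}\ge1/2$, and its second is $0$ if
$X_{a'}\le1/2$. So the assignment is a solution.

\emph{The simulation.} Apply Lemma~\ref{lem:transfer} in dimension $2n$ with $U=2nI$
and $C=4n^2$. The given method becomes a polynomial-time method for the Euclidean
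class with a parameter $\rho'=1/\mathrm{poly}(n)$. Take $r,\mu,\eps,R$ from
Lemma~\ref{lem:embed} with $k=2$ and this $\rho'$, and let $m=n$.

Run the method for its time bound, which is polynomial in $n$, and answer each query
according to $(G_1,0)$. These answers can be computed to the requested precision in
polynomial time. Stop as soon as a query or the output $(x,y)$ has
$\|P(x/r)\|\le\delta$, and decode a solution.

The simulation does not involve $e$. For the analysis, draw $e$ uniformly from
$\{\pm n^{-1/2}\}^n$. By Hoeffding's inequality and a union bound, all simulated
points satisfy $\ip ye\le\|y\|/2$, except with probability
$\mathrm{poly}(n)\exp(-n/8)$. Suppose this holds and no solution is decoded. Then all
simulated points satisfy \eqref{eq:plain}. By Lemma~\ref{lem:embed}, the simulation
is a valid run on $F$, and that run does not produce an $\eps$-stationary point. For
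a deterministic method this is impossible, so the simulation succeeds for all large
$n$. For a randomized method it succeeds with probability $2/3-o(1)$. \qed

\section{Proofs for the Oracle Hierarchy}\label{app:hier}

Fix $k\ge2$, and let $o\ge3$ be the odd member of $\{k,k+1\}$. In the two lemmas
below, constants in $O(\cdot)$ depend only on $k$.

Let $H=H_0\oplus H_1\oplus H_2$ be an orthogonal sum of Euclidean spaces, with
projections $\Pi_j$. Let $a_1,\dots,a_N$ be orthonormal, with $N\ge3$ and
$a_i\in H_{i\bmod3}$. Put $a_i=a_1$ for $i<1$ and $a_i=a_N$ for $i>N$. The
\emph{path} $\gamma:\R\to H$ is the piecewise linear map with $\gamma(i)=a_i$. Write
$v_i=\ip{a_i}v$. For $j\in\{0,1,2\}$ and $l\in\{-1,0,1\}$, define
\[
V_{j,l}(v)=\sum_{i\equiv j}v_i^k\,a_{i+l},\qquad
\sigma_j(v)=\sum_{i\equiv j}v_i^o ,
\]
where the sums run over $1\le i\le N$ and congruences are modulo three.

The \emph{data} of $v$ are the three numbers $\sigma_j(v)$ and the Gram matrix of the
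thirteen vectors $a_1$, $\Pi_jv$, $V_{j,l}(v)$. Call a map $H\to H$ \emph{admissible}
if it is a linear combination of $a_1$ and the $V_{j,l}(v)$ whose coefficients are
continuous functions of the data. These functions must be defined for all triples and
all positive semidefinite matrices, and must depend only on $k$.

\subsection{A map whose fixed points are at the end of the path}

\begin{lemma}\label{lem:path}
There are $\iota>0$, depending only on $k$, and an admissible map $\Phi$ with
$\|\Phi\|\le2$, such that $\|v-\Phi(v)\|\le\iota^2$ implies $v_N\ne0$.
\end{lemma}

\begin{proof}
As in \cite{BS,HPV}, the map moves forward on the path, backward at a small distance
from it, and to the starting point elsewhere. The work lies in expressing this
through the data.

\emph{Phase.} Let $n_j=\|\Pi_jv\|$ and $n(v)=(n_0,n_1,n_2)$. For $1\le\tau\le N$, the
point $n(\gamma(\tau))$ travels with period three around the boundary $\mathcal T$ of
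the standard triangle in $\R^3$. The inverse of this parametrization extends to a
Lipschitz map, the \emph{phase}, from a small neighborhood $\mathcal N$ of
$\mathcal T$ to $\R/3\mathbb Z$.

For $n(v)\in\mathcal N$, let $\vartheta_j\in[-3/2,3/2)$ represent the phase minus
$j$, and let $\pi_j=\min\{1,(2-3|\vartheta_j|)_+\}$. These weights sum to one, and at
most two are positive. Call $j$ \emph{active} if $\pi_j>0$. Then $|\vartheta_j|<2/3$,
and $1/4\le n_j\le2$ if $\mathcal N$ is small. For active $j$ and $|\psi|\le1/3$, put
\[
\gamma_j(v,\psi)=n_j^{-k}\sum_{l=-1}^1\big(1-|\vartheta_j+\psi-l|\big)_+V_{j,l}(v).
\]
Define $m(v)=\infty$ if $n(v)\notin\mathcal N$, and otherwise
\[
m(v)=\mathrm{dist}(n(v),\mathcal T)
+\sum_j\pi_j\Big(|n_j^o-\sigma_j(v)|^{1/2}+\|v-\gamma_j(v,0)\|\Big).
\]
We need three estimates, each valid for small $t$.

\emph{(E1) If $j$ is active and $\|\Pi_jv-n_ja_i\|\le t$ for some $i\equiv j$ in
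$[1,N]$, then $\sigma_j=n_j^o+O(t^2)$ and
$\gamma_j(v,\psi)=\gamma(i+\vartheta_j+\psi)+O(t^2)$.}

Indeed, $\|\Pi_jv-n_ja_i\|^2=2n_j(n_j-v_i)$, so $v_i=n_j+O(t^2)$. The squares of the
other $v_{i'}$ with $i'\equiv j$ sum to at most $t^2$. As $k\ge2$, we get
$V_{j,l}=n_j^ka_{i+l}+O(t^2)$, and likewise the estimate for $\sigma_j$. The formula
for $\gamma_j$ follows since $|\vartheta_j+\psi|\le1$.

\emph{(E2) If $v$ is within $t$ of the path, then $m(v)=O(t)$. Moreover there is
$\tau\in[1-O(t),N+O(t)]$ with $v=\gamma(\tau)+O(t)$ and
$\gamma_j(v,\psi)=\gamma(\tau+\psi)+O(t^2)$ for every active $j$.}

Let $\|v-\gamma(\tau')\|\le t$ with $\tau'\in[1,N]$. The phase has a representative
$\tau=\tau'+O(t)$. For active $j$, the number $i=\tau-\vartheta_j$ is an integer
congruent to $j$ with $|i-\tau'|<1$. So $1\le i\le N$, and $\Pi_j\gamma(\tau')$ is a
positive multiple of $a_i$. Thus $\|\Pi_jv-n_ja_i\|\le2t$, and (E1) gives the claims.

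\emph{(E3) If $m(v)\le t$, then $v$ is within $O(t)$ of the path.}

Choose $j$ with $\pi_j\ge1/2$, and let $\bar v=\max\{0,\max_{i\equiv j}v_i\}$. Since
$o\ge3$ is odd, $\sigma_j\le\bar v\,n_j^{o-1}$. Therefore
$n_j^{o-1}(n_j-\bar v)\le n_j^o-\sigma_j\le4t^2$. For the maximizing $i$ this gives
$\|\Pi_jv-n_ja_i\|=O(t)$. By (E1), $\gamma_j(v,0)$ is within $O(t^2)$ of the path,
and it is within $2t$ of $v$.

\emph{The map.} Let $\iota$ be small. Choose continuous functions
$\psi(m)\in[-1/3,1/3]$ and $\chi(m)\in[0,1]$ with
\[
\psi=\tfrac13\ \text{ for }m\le\iota,\quad
\psi=-\tfrac13\ \text{ for }m\ge2\iota,\qquad
\chi=1\ \text{ for }m\le2\iota,\quad \chi=0\ \text{ for }m\ge3\iota .
\]
Evaluate both at $m(v)$ and define
\[
\Phi(v)=(1-\chi)a_1+\chi\sum_j\pi_j\gamma_j(v,\psi).
\]
This map is admissible, because $\chi$ vanishes unless $n(v)$ is well inside
$\mathcal N$, and $\pi_j$ vanishes near the jump of $\vartheta_j$. By (E3) and (E2),
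$\|\Phi\|\le1+O(\iota^2)\le2$.

Suppose $\|v-\Phi(v)\|\le\iota^2$. If $m(v)\ge3\iota$, then $\Phi(v)=a_1$, and (E2)
gives $m(v)=O(\iota^2)$, a contradiction. So (E3) and (E2) provide $\tau$ with
\[
v=\gamma(\tau)+O(\iota),\qquad v=v'+O(\iota^2),\qquad
\text{where }v'=(1-\chi)a_1+\chi\gamma(\tau+\psi).
\]
We claim that $v'$ lies on the path. This is clear if $\chi=1$ or $\tau+\psi\le2$.
Otherwise $\psi=-1/3$ and $\tau>7/3$, so $\gamma(\tau)$ and $\gamma(\tau-1/3)$ are
orthogonal to $a_1$. Comparing components along $a_1$ gives $1-\chi=O(\iota)$, and
hence $\gamma(\tau)-\gamma(\tau-1/3)=O(\iota)$. This is impossible, since
$\tau\le N+O(\iota)$ and $\|\gamma(\tau_1)-\gamma(\tau_2)\|\ge|\tau_1-\tau_2|/\sqrt2$
for $\tau_1,\tau_2\in[1,N]$ at distance at most one.

Now (E2) gives $m(v)=O(\iota^2)<\iota$, so $\chi=1$ and $\psi=1/3$. Thus
$\gamma(\tau+1/3)-\gamma(\tau)=O(\iota)$. As $\tau\ge1-O(\iota)$, this forces
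$\tau\ge N-O(\iota)$, and so $v_N=1-O(\iota)\ne0$.
\end{proof}

\subsection{A polynomial realization}

\begin{lemma}\label{lem:real}
There are $\delta>0$ and $\Lambda$, depending only on $k$, and a confined system $P$
of degree $k$, size $\Lambda$ and dimension $O(\dim H)$ with the following
properties. Its unknown $\xi$ contains a vector $v\in H$ and nine vectors
$w_{j,l}\in H$.
\begin{enumerate}
\item[(a)] If $\|P(\xi)\|\le\delta$, then $v_N\ne0$.
\item[(b)] $P=P_0+\sum_{i=1}^NP_i$, where $P_0$ does not involve $a_2,\dots,a_N$. For
$i\ge1$, the term $P_i$ involves only $a_{i-1},a_i,a_{i+1}$. It is a homogeneous
polynomial of degree $k$ in the inner products of these three vectors with $v$ and
the $w_{j,l}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\lambda>0$ be a small rational and let $\delta=\lambda^2$. We describe three
layers of $P$, and analyze each under the assumption $\|P(\xi)\|\le\delta$.

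\emph{First layer: the terms of degree $k$.} Let $V(v)$ list the nine $V_{j,l}(v)$
and, when $k$ is odd, also the three $\sigma_j(v)$. This map is homogeneous of degree
$k$, with $\|V(v)\|\le4\|v\|^k$. The first block of $\xi$ is $(t_0,v,w)$, where
$t_0\in\R$ and $w$ has the shape of $V$. Its components of $P$ are
\[
t_0+\ip{\omega_0}v-6,\qquad v-t_0\omega_0+\lambda X,\qquad w-\lambda V(v)+\lambda Y .
\]
Here $\omega_0\in H$ is a linear function of $\xi$ to be specified, and
\[
(X,Y)=\begin{cases}
\big(\tfrac1k\nabla V(v)^\top w,\ 0\big)&\text{if $k$ is even},\\[2pt]
\big(4\|v\|^{k-1}v,\ 4\|w\|^{k-1}w\big)&\text{if $k$ is odd}.
\end{cases}
\]
In both cases $X$ and $Y$ are polynomials of degree at most $k$, and
$\ip Xv-\ip{V(v)}w+\ip Yw\ge0$. For even $k$ this is Euler's identity, and for odd
$k$ it follows from $\|v\|^k\|w\|\le\|v\|^{k+1}+\|w\|^{k+1}$.

Pairing the three components with $(t_0,v,w)$ gives $\|(t_0,v,w)\|\le6+\delta\le7$,
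whatever $\omega_0$ is. Pairing the last one with $w$ gives $w=O(\lambda)$. The last
component and the argument for \eqref{eq:rotor} then yield
\begin{equation}\label{eq:first}
\frac w\lambda=V(v)+O(\lambda),\qquad
v=\frac{6\,\omega_0}{1+\|\omega_0\|^2}+O(\lambda).
\end{equation}
So each vector $U$ among the thirteen is within $O(\lambda)$ of an affine function
$\widetilde U$ of $\xi$, namely $a_1$, $\Pi_jv$ or $w_{j,l}/\lambda$.

\emph{Second layer: the data.} For each pair $U,U'$ of the thirteen vectors, possibly
equal, add a rotor with input $\widetilde U+\widetilde U'$. By \eqref{eq:rotor} its
scalar is $1/(1+\|U+U'\|^2)+O(\lambda)$. Let $\Delta(v)$ list the numbers
$1/(1+\|U+U'\|^2)$ and, for odd $k$, the $\sigma_j(v)$. We now have a linear function
$\widetilde\Delta$ of $\xi$ with $\widetilde\Delta=\Delta(v)+O(\lambda)$.

For $\|v\|\le7$, the list $\Delta(v)$ lies in a compact set that depends only on $k$.
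On that set it determines the data continuously, by polarization. For even $k$ we use
here that $\sigma_j=\ip{\Pi_jv}{V_{j,0}}$.

\emph{Third layer: the coefficients.} With $\Phi$ from Lemma~\ref{lem:path}, let
\[
\omega^*=\frac{\Phi(v)}{3+\sqrt{9-\|\Phi(v)\|^2}},\qquad\text{so that}\qquad
\frac{6\,\omega^*}{1+\|\omega^*\|^2}=\Phi(v).
\]
The norm of $\Phi(v)$ is a continuous function of the data. Hence
$\omega^*=\sum_Ug_U(\Delta(v))\,U$, with continuous functions $g_U$ that depend only
on $k$. By Lemma~\ref{lem:poisson}(b), approximate each $g_U$ within a small $\iota'$
by a sum $\sum_ic_{U,i}/(1+\ell_{U,i}^2)$.

For each $(U,i)$, add a rotor with input
$(\lambda\widetilde U,\ \ell_{U,i}(\widetilde\Delta))\in H\times\R$. Let
$\zeta_{U,i}$ be the $H$-component of its vector. By \eqref{eq:rotor},
\[
\frac{\zeta_{U,i}}\lambda=\frac U{1+\ell_{U,i}(\Delta(v))^2}+O_{\iota'}(\lambda).
\]
Set $\omega_0=\sum_{U,i}c_{U,i}\zeta_{U,i}/\lambda$. Then
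$\omega_0=\omega^*+O(\iota')+O_{\iota'}(\lambda)$. The map
$\omega\mapsto\omega/(1+\|\omega\|^2)$ is Lipschitz, so \eqref{eq:first} gives
$v=\Phi(v)+O(\iota')+O_{\iota'}(\lambda)$. Choose first $\iota'$ and then $\lambda$
so that this error is at most $\iota^2$. Lemma~\ref{lem:path} gives (a).

The number of blocks and the norms of all inputs depend only on $k$. So do the
multilinear norms of $V$, $X$ and $Y$, by polarization. Thus $P$ is a confined system
of the stated degree, size and dimension. The vectors $a_2,\dots,a_N$ occur only in
$V$ and, for even $k$, in $X$. The summands there are $v_i^ka_{i+l}$, $v_i^k$ and
$v_i^{k-1}\ip{a_{i+l}}{w_{j,l}}a_i$, which proves (b).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:hier}}

Consider first the Euclidean norm, and assume $\rho\le1$. Take $\delta$ and $\Lambda$
from Lemma~\ref{lem:real}, and then $r,\mu,\eps,R$ from Lemma~\ref{lem:embed}. None
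of these depends on the dimension. Given $T\ge1$, let $N=2T+2$,
$\dim H_j=12(T+1)+1$ and $m=T+2$. The total dimension is $O(T)$, and it can be padded
by increasing $m$. Fix $a_1$, and consider a deterministic method of order $k$ that
makes at most $T$ queries.

We choose the remaining vectors as the method runs. A query $(x,y)$ determines
$\xi=x/r$, and with it the ten vectors $v,w_{j,l}\in H$. On receiving query number
$t$, choose unit vectors $a_{2t}$ and $a_{2t+1}$ in their blocks, orthogonal to all
earlier $a_i$ and to these ten vectors for each of the queries $1,\dots,t$. Once the
method has produced its output, choose the remaining $a_i$ in the same way, treating
the output as a further query. Each choice involves at most $12(T+1)$ linear
constraints, so it is possible. Finally, choose $e$ orthogonal to the $y$-components
of all queries and of the output.

At query $t$, the vectors $v$ and $w_{j,l}$ are orthogonal to $a_i$ for every
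$i\ge2t$. By Lemma~\ref{lem:real}(b), each $P_i$ with $i\ge2t+1$ vanishes there
together with its derivatives of order below $k$. The other terms involve only
$a_1,\dots,a_{2t+1}$. We can therefore answer with the derivatives of $(G_1,0)$ of
order below $k$, and these answers are correct for the completed system.

Every query, and the output, has $v_N=0$ and $\ip ye=0$. By Lemma~\ref{lem:real}(a),
all these points satisfy \eqref{eq:plain}. By Lemma~\ref{lem:embed}, the answers are
those of an operator $F\in\cF_s(q,\rho,R)$, and the output is not $\eps$-stationary.
This proves a Euclidean lower bound that is linear in the dimension.

For general $p$, the theorem of Figiel, Lindenstrauss and Milman \cite{FLM} gives,
for each $n\le c_pd^{\min\{1,2/p^*\}}$, a linear map $U:\R^n\to\R^d$ with
$\|f\|_2\le\|Uf\|_{p^*}\le2\|f\|_2$. Apply the Euclidean bound with $\rho2^{-s-1}$ in
place of $\rho$, and then Lemma~\ref{lem:transfer} with $C=2$. \qed

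\end{document}
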